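\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\theb}{\boldsymbol{\vartheta}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}

\title{Bayesian model calibration at the rate of best approximation with filtered interpolation on adaptively weighted Leja nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Van den Bos, Sanderse, Bierbooms and van Bussel calibrate an expensive model by interpolating it at Leja nodes whose weight is updated with the current posterior. Their theorems bound the error of the posterior under the hypothesis that the interpolant converges. We remove this hypothesis. After a polynomial filter is applied to the Lagrange basis, interpolation at adaptively weighted Leja nodes has a bounded Lebesgue constant for every positive tempering parameter. On a bounded box the posterior then converges for every continuous model, and for a positive likelihood the Kullback--Leibler divergence is at most a constant times the squared error of best polynomial approximation of degree $(1-\delta)n$. Here $n+1$ is the number of nodes per direction and $\delta>0$ is arbitrarily small. For models of class $C^r$ this gives the rate $N^{-2r/d}$ in the number $N$ of model evaluations, which is optimal. In dimension $d\ge2$ the nodes are selected one coordinate at a time. The results extend to unbounded priors such as the Gaussian and Gamma distributions. The main tool is a bound on each Lagrange polynomial in terms of the distance to its own node.
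\end{abstract}
\textbf{Keywords:} Bayesian model calibration, Leja nodes, Filtered interpolation, Kullback--Leibler divergence

\section{Introduction}
Sampling the posterior of a Bayesian calibration problem takes many evaluations of the underlying model. When these are expensive, the model is usually replaced by a surrogate. Van den Bos et al.\ \cite{Bos} use an interpolating polynomial and choose its nodes greedily, as Leja nodes with respect to a weight that is recomputed from the current surrogate. A tempering parameter $\zeta>0$ keeps this weight comparable to the prior. The nodes are nested, so no evaluation is lost when the surrogate is refined.

The main results of \cite{Bos} (Theorems~1 and~3 there) are conditional. If the interpolation error is $O(Q_N)$, then so is the error of the posterior. If moreover the prior has compact support and the likelihood is positive, then the Kullback--Leibler divergence is $O(Q_N^2)$. Bounds that transfer the error of a surrogate or of a likelihood to the posterior are available in many forms \cite{MX,BPL,YZ,Spr,CL}, and Leja nodes adapted to the posterior have also been used in sparse grids \cite{Far}. The transfer bounds leave open what $Q_N$ is, and whether it tends to zero.

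That question concerns the Lebesgue constant $\Lambda_n$ of the nodes. Subexponential growth was proved by Taylor and Totik \cite{TT} for Leja nodes on an interval and by Jantsch, Webster and Zhang \cite{JWZ} for Freud weights. On $[-1,1]$, Andrievskii and Nazarov \cite{AN} obtained $\Lambda_n=O(n^{13/4})$, and Pouchol \cite{Pou} recently lowered the exponent to about $1.63$. Both papers also treat $\tau$-Leja nodes, which attain the maximum only up to a factor $\tau$. Adaptively weighted nodes are of this kind, with $\tau\to0$ as $\zeta\to0$, and the known exponents grow like $\log(1/\tau)$. Some loss is unavoidable, since $\limsup\Lambda_n/\sqrt n>0$ for every $\tau$-Leja sequence on $[-1,1]$ \cite[Theorem~1.1]{Pou}. The bounds for multivariate grids of Leja type are also powers of the number of nodes \cite{HH}. Thus the existing theory guarantees convergence of the adaptive method only for models that are smooth enough in terms of $\zeta$, and with a loss in the rate.

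In this article we remove both the smoothness requirement and the loss. We keep the adaptive weighting of \cite{Bos} and multiply each Lagrange polynomial by a localized polynomial of degree at most $\delta n$. The surrogate remains an interpolating polynomial and needs no further model evaluations. For a bounded prior on a box and a positive likelihood, the posterior $\pi$ and its approximation $\pi_n$ from $N=(n+1)^d$ evaluations satisfy, for large $n$,
\begin{equation}\label{eq:intro}
\|\pi_n-\pi\|_\infty\le C\,E_{\lceil(1-\delta)n\rceil}(u),\qquad
\KL{\pi}{\pi_n}+\KL{\pi_n}{\pi}\le C\,E_{\lceil(1-\delta)n\rceil}(u)^2 .
\end{equation}
Here $E_k(u)$ is the error of best uniform approximation of the model $u$ by polynomials of degree $k$ in each variable. The bounds hold for every continuous $u$, every $\zeta>0$ and every $\delta\in(0,1)$. Weighted versions hold for unbounded priors.

Stabilizing interpolation by slightly raising the degree is an old idea. Erd\H{o}s \cite{Erd} used it for nodes with uniformly bounded Lagrange polynomials, and Marzo and Ortega-Cerd\`a \cite{MO} used it for Fekete points. Erd\H{o}s, Kro\'o and Szabados \cite{EKS} characterized the nodes on an interval for which it works, by a separation condition and a density condition on all scales above $1/n$. As far as we know, it has not been shown that Leja nodes on an interval are among them, even without weights or adaptivity. Our new ingredient is a local form of the key lemma of \cite{AN}, in which the diameter of the nodal set is replaced by the distance from the evaluation point to the node.

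For $d=1$ our node rule is that of \cite{Bos}, and the unfiltered algorithm is a special case of the theorems. For $d\ge2$ we maximize one coordinate at a time. We make no claim about the total degree determinant rule of \cite{Bos}.

Section~\ref{sec:method} describes the method. Section~\ref{sec:conv} contains the convergence theorems and a matching lower bound. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

\section{Bayesian model calibration with a filtered surrogate}\label{sec:method}
Let $\Omega=S_1\times\dots\times S_d$, where each $S_i$ is $[-1,1]$, $[0,\infty)$ or $\R$. The model $u:\Omega\to\R^{d'}$ is continuous and the prior is a probability density $p$ on $\Omega$. The data are fixed and the likelihood is $P(u(\theb))$, where $P:\R^{d'}\to[0,\infty)$ is bounded and continuously differentiable with bounded gradient. The posterior is
\[
\pi(\theb)=Z^{-1}P(u(\theb))\,p(\theb),\qquad Z=\int_\Omega P(u(\theb))\,p(\theb)\,d\theb ,
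\]
where we assume $Z>0$. Replacing $u$ by a surrogate $u_n$ defines $Z_n$ and, if $Z_n>0$, the density $\pi_n$.

For a weight $\omega$ we write $\|f\|_\omega=\sup\omega|f|$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, on the filter degree $m$, or on the particular nodes. We use Bernstein's classical growth inequality: a polynomial $f$ of degree at most $D$ satisfies
\begin{equation}\label{eq:growth}
|f(\cos z)|\le e^{D|\operatorname{Im}z|}\max_{[-1,1]}|f|,\qquad z\in\mathbb{C}.
\end{equation}
At a real point $y=\cos z$ the exponential factor is at most $(2|y|)^D$ if $|y|\ge1$, and at most $e^{\sqrt2D/n}$ if $|y|\le1+n^{-2}$.

\subsection{Weights and weighted Leja nodes}
Let $S$ be $[-1,1]$, $[0,\infty)$ or $\R$. We call a weight $w$ on $S$ \emph{admissible} if $w=gv$ with $v=e^{-Q}$, where $Q$ and $g$ are as follows. If $S$ is bounded, then $Q=0$. Otherwise $Q$ is a real polynomial with $Q(x)\to+\infty$ as $|x|\to\infty$ in $S$. The function $g\ge0$ is continuous and not identically zero, and for some $b\ge0$
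\begin{equation}\label{eq:mid}
g\Bigl(\frac{x+y}{2}\Bigr)\ge2^{-b}g(y)\qquad\text{for all }x,y\in S.
\end{equation}
Positive continuous densities on $[-1,1]$, bounded Beta and Gamma densities, and Gaussian densities are admissible. So are positive powers of admissible weights. Iterating \eqref{eq:mid} gives
\begin{equation}\label{eq:iter}
g\bigl(2^{-l}y+(1-2^{-l})x\bigr)\ge2^{-bl}g(y),\qquad l=0,1,2,\dots
\end{equation}
Hence $g>0$ in the interior of $S$, and taking $x=0$ shows that $g(y)\le C(1+|y|)^b$. If $S$ is unbounded, \eqref{eq:mid} also gives $g\ge2^{-b}g(1)>0$ on $[1,\infty)$.

For $0<\tau\le1$, points $x_0,\dots,x_n\in S$ are \emph{$\tau$-Leja nodes} for $w$ if
\begin{equation}\label{eq:leja}
w(x_j)\prod_{i<j}|x_j-x_i|\ \ge\ \tau\,\sup_{x\in S}w(x)\prod_{i<j}|x-x_i|,\qquad j=0,\dots,n .
\end{equation}
Such nodes are distinct and $w$ is positive at each of them. For $\tau=1$ they are the weighted Leja nodes of \cite{NJ}.

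The following lemma, which uses standard arguments from weighted approximation, reduces all estimates to a bounded interval $I_n$. Put $I_n=S$ if $S$ is bounded. Otherwise put $I_n=S\cap[-An^{1/\sigma},An^{1/\sigma}]$ with $\sigma=\deg Q$.

\begin{lemma}\label{lem:range}
There is an $A\ge2$, depending only on $w=gv$ and $\tau$, such that the following hold for all $n\ge1$.
\begin{enumerate}
\item[(a)] If $\omega\in\{v,w\}$ and $\deg f\le2n$, then $\omega|f|\le\frac\tau2\|f\|_\omega$ on $S\setminus I_n$. In particular, $\tau$-Leja nodes $x_0,\dots,x_n$ lie in $I_n$.
\item[(b)] There is a polynomial $T$ of degree at most $Cn$ with $v/2\le T\le2v$ on $I_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Only unbounded $S$ needs a proof. Let $r=n^{1/\sigma}$. On $[r,2r]$ we have $\omega\ge e^{-Cn}$. Let $x\in S$ with $|x|=zr$ and $z\ge2$. By \eqref{eq:growth}, transplanted to $[r,2r]$, we have $|f(x)|\le(8z)^{2n}e^{Cn}\|f\|_\omega$. Also $g(x)\le(Cz^b)^n$, and $Q(x)\ge cnz^\sigma$ once $z$ exceeds a constant. For such $z$,
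\[
\omega(x)|f(x)|\le\bigl(Cz^{2+b}e^{-cz^\sigma}\bigr)^n\|f\|_\omega ,
\]
and (a) follows by taking $A$ large.

For (b), choose $C_1$ with $|Q|\le C_1n$ on $I_n$, and let $M=\lceil e^2C_1n\rceil+1$. For $|y|\le C_1n$, the Taylor polynomial of $e^{-y}$ of degree $M-1$ has error at most $e^{C_1n}(eC_1n/M)^M\le e^{C_1n-M}\le e^{-y}/2$. Let $T$ be its composition with $Q$.
\end{proof}

\subsection{Filtered interpolation}
Fix $A$ as in Lemma~\ref{lem:range}, put
\begin{equation}\label{eq:exponents}
\kappa=1+5\log(1/\tau),\qquad\gamma=2\kappa+2b+1,
\end{equation}
and fix an integer $s>\gamma/2$. For $x\in I_n$, the \emph{angle} of $x$ is the $\phi\in[0,\pi]$ such that the increasing affine map of $I_n$ onto $[-1,1]$ sends $x$ to $\cos\phi$.

Let $m\in\{0,\dots,n\}$ be the filter degree, let $\nu=\lfloor m/(2s)\rfloor+1$, and consider the Jackson kernel
\[
J(t)=\left(\frac{\sin(\nu t/2)}{\nu\sin(t/2)}\right)^{2s}.
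\]
It is an even trigonometric polynomial of degree $s(\nu-1)\le m/2$, with $0\le J\le J(0)=1$. For $x,y\in I_n$ with angles $\phi,\psi$, define
\[
K(x,y)=1-\bigl(1-J(\phi-\psi)\bigr)\bigl(1-J(\phi+\psi)\bigr).
\]
The right-hand side is even and of degree at most $m$ in each angle. So $K$ is an algebraic polynomial of degree at most $m$ in each variable, and $K(x,x)=1$. We have $J(t)\le(\pi/(\nu|t|))^{2s}$ for $0<|t|\le\pi$, and the distance from $\phi+\psi$ to $2\pi\mathbb{Z}$ is at least $|\phi-\psi|$. Therefore
\begin{equation}\label{eq:decay}
0\le K(x,y)\le C\,(1+\nu|\phi-\psi|)^{-2s},\qquad x,y\in I_n .
\end{equation}

Let $\ell_0,\dots,\ell_n$ be the Lagrange polynomials of the nodes $x_0,\dots,x_n$. The \emph{filtered interpolant} of $f$ is
\begin{equation}\label{eq:V}
V_{n,m}f=\sum_{k=0}^nf(x_k)\,\tilde\ell_k,\qquad\tilde\ell_k(x)=\ell_k(x)K(x,x_k).
\end{equation}
It has degree at most $n+m$, and it interpolates $f$ because $\tilde\ell_k(x_j)=\delta_{jk}$. Moreover
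\begin{equation}\label{eq:repr}
V_{n,m}f=f\qquad\text{if }\deg f\le n-m .
\end{equation}
Indeed, for fixed $x$ the polynomial $y\mapsto f(y)K(x,y)$ then has degree at most $n$, and \eqref{eq:V} is its Lagrange interpolant evaluated at $y=x$. For $m=0$ we have $K=1$, so $V_{n,0}$ is Lagrange interpolation. This also defines $V_{0,0}$.

\subsection{Calibration using adaptively weighted nodes}\label{sec:alg}
Choose admissible weights $w_i=g_iv_i$ on $S_i$, with a common exponent $b$. On $\Omega$ we write $w(\theb)=\prod_iw_i(\vartheta_i)$ and $v(\theb)=\prod_iv_i(\vartheta_i)$, so $v=1$ if $\Omega$ is bounded. Let $\rho$ be a continuous function with $c_1w\le\rho\le c_2w$, where $c_1,c_2>0$. The choice made in \cite{Bos} is $\rho=p$. With $u_{-1}=0$, step $n\ge0$ uses the weight
\[
q_n(\theb)=\bigl(|\nabla P(u_{n-1}(\theb))|+\zeta\bigr)\rho(\theb),
\]
and the filters are constructed with
\begin{equation}\label{eq:tau}
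\tau=\frac{c_1\zeta}{c_2(\zeta+\|\nabla P\|_\infty)} .
\end{equation}

The nodes form a tree. To each string $\alpha=\alpha_1\dots\alpha_i$ of nonnegative integers with $1\le i\le d$ we attach a coordinate $x_\alpha\in S_i$, and we write $\theb_\alpha=(x_{\alpha_1},x_{\alpha_1\alpha_2},\dots,x_\alpha)$. Step $n$ has two parts.
\begin{enumerate}
\item Run through $i=1,\dots,d$, through the strings $\beta\in\{0,\dots,n\}^{i-1}$, and through $k=0,\dots,n$ in increasing order. If $x_{\beta k}$ is not yet defined, let it be any maximizer over $x\in S_i$ of
\begin{equation}\label{eq:rule}
\Bigl(\max_{\theb'\in S_{i+1}\times\dots\times S_d}q_n(\theb_\beta,x,\theb')\Bigr)\prod_{j<k}|x-x_{\beta j}| .
\end{equation}
Here $\theb_\beta$ is absent if $i=1$, and $\theb'$ is absent if $i=d$.
\item Evaluate $u$ at the new nodes, choose $m=m_n\in\{0,\dots,n\}$, and set
\begin{equation}\label{eq:un}
u_n(\theb)=\sum_{\alpha\in\{0,\dots,n\}^d}u(\theb_\alpha)\prod_{i=1}^d\tilde\ell_{\alpha_1\dots\alpha_i}(\vartheta_i),
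\end{equation}
where $\tilde\ell_{\beta0},\dots,\tilde\ell_{\beta n}$ is the filtered basis \eqref{eq:V} of the nodes $x_{\beta0},\dots,x_{\beta n}$.
\end{enumerate}
The maxima exist because the functions involved are continuous and vanish at infinity. After step $n$ the model has been evaluated at $N=(n+1)^d$ nodes, and $u_n$ interpolates it at all of them. The nodes need not form a tensor grid, since each line has its own sequence and its own weight. For $d=1$, $\rho=p$ and $m=0$ this is the algorithm of \cite{Bos}.

The analysis uses only one property of the adaptation. It rests on a comparison of weights that already appears in \cite[Section~3.2]{Bos}.

\begin{lemma}\label{lem:tau}
For each $\beta\in\{0,\dots,n\}^{i-1}$, the points $x_{\beta0},\dots,x_{\beta n}$ are $\tau$-Leja nodes for $w_i$, with $\tau$ given by \eqref{eq:tau}.
\end{lemma}
\begin{proof}
We use induction on $i$. Let $W=\prod_{l<i}w_l(x_{\beta_1\dots\beta_l})\prod_{l>i}\max w_l$, which is positive by the induction hypothesis. At every step the first factor in \eqref{eq:rule} lies between $c_1\zeta Ww_i(x)$ and $c_2(\zeta+\|\nabla P\|_\infty)Ww_i(x)$. So every maximizer satisfies \eqref{eq:leja}.
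\end{proof}

\section{Convergence of the posterior}\label{sec:conv}
Sections~\ref{sec:local} and~\ref{sec:leb} are univariate and show that the filtered Lebesgue constant is bounded when $m$ is proportional to $n$. Sections~\ref{sec:sup} and~\ref{sec:kl} deduce convergence of the posterior in any dimension, first in the $\infty$-norm and then in the Kullback--Leibler divergence. Section~\ref{sec:opt} shows that the rate is optimal.

\subsection{Local growth of the Lagrange polynomials}\label{sec:local}
The key lemmas of \cite{AN,Pou} bound $|\ell_k(x)|$ by a power of $D/\Delta$, where $\Delta$ is a spacing and $D$ bounds the distance from $x_k$ to $x$ and to all later nodes. That bound is a power of $n$ even when $x$ is close to $x_k$, where a filter has no effect. We need $|x-x_k|$ in place of $D$. The proof below takes from \cite{AN} the idea of passing backwards through the nodes while averaging over two points whose mean is $x_k$. We measure the cost of this passage by the sum of the reciprocal distances of the two points from $x_k$, to which a distant point contributes almost nothing. No regularity of $w$ is used.

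\begin{lemma}\label{lem:local}
Let $n\ge1$, let $x_0,\dots,x_n$ be $\tau$-Leja nodes for $w$, and let $\Delta_k=\min_{j\ne k}|x_j-x_k|$. Then for all $k$ and all $x\in S$,
\[
\frac{w(x)}{w(x_k)}|\ell_k(x)|\le\frac2\tau\left(1+\frac{2|x-x_k|}{\Delta_k}\right)^{\kappa}.
\]
\end{lemma}
\begin{proof}
We may assume that $x$ is not a node and that $w(x)>0$. After a translation and possibly a reflection, $x_k=0$ and $x>0$. Let $L=\log(1/\tau)$ and
\[
h_j(y)=\log\frac{w(y)\prod_{i<j}|y-x_i|}{w(0)\prod_{i<j,\,i\ne k}|x_i|},\qquad k<j\le n+1 .
\]
We evaluate $h_j$ only at the points $x,x_j,\dots,x_n$, where it is finite. The logarithm of the quantity to be bounded is $h_{n+1}(x)-\log x$. The definition of $h_j$ and \eqref{eq:leja} give
\begin{align}
h_{j+1}(y)&=h_j(y)+\log|1-y/x_j|&&(k<j\le n),\label{eq:h1}\\
h_j(y)&\le h_j(x_j)+L&&(k<j\le n),\label{eq:h2}\\
h_{k+1}(y)&\le\log|y|+L.\label{eq:h3}
\end{align}
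For $\xi>0$ and $\eta\ge0$, define the average
\[
B_j(\xi,\eta)=\frac{\xi\,h_j(1/\xi)+\eta\,h_j(-1/\eta)}{\xi+\eta}.
\]
Here and below, a term with coefficient zero is omitted.

Starting from $(\xi_{n+1},\eta_{n+1})=(1/x,0)$, we construct pairs $(\xi_j,\eta_j)$ for $j=n,\dots,k+1$. They will satisfy $1/\xi_j\in\{x,x_j,\dots,x_n\}$, and either $\eta_j=0$ or $-1/\eta_j\in\{x_j,\dots,x_n\}$. With $\mu_j=\xi_j+\eta_j$, they will also satisfy
\begin{equation}\label{eq:step}
B_{j+1}(\xi_{j+1},\eta_{j+1})\le B_j(\xi_j,\eta_j)+(2+5L)\log\frac{\mu_j}{\mu_{j+1}} .
\end{equation}
Write $(\xi,\eta,\mu)$ for $(\xi_{j+1},\eta_{j+1},\mu_{j+1})$ and let $a=1/|x_j|$. Put $(\lambda,\lambda')=(\xi,\eta)$ if $x_j>0$ and $(\lambda,\lambda')=(\eta,\xi)$ if $x_j<0$. Thus $\lambda$ belongs to the side of the origin that contains $x_j$. By \eqref{eq:h1},
\[
R:=B_{j+1}(\xi,\eta)-B_j(\xi,\eta)
=\frac\lambda\mu\log\Bigl|1-\frac a\lambda\Bigr|+\frac{\lambda'}\mu\log\Bigl(1+\frac a{\lambda'}\Bigr).
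\]

\emph{Case 1: $a\le5\lambda/4$.} We keep the pair unchanged. The inequality $\log|1-z|\le-z$ holds for $0<z\le5/4$: it is standard for $z\le1$, and for $z>1$ it follows from $\log(1/4)<-5/4$. So the first term of $R$ is at most $-a/\mu$. The second is at most $a/\mu$. Hence $R\le0$, which is \eqref{eq:step}.

\emph{Case 2: $a>5\lambda/4$.} We obtain $(\xi_j,\eta_j)$ by replacing the entry $\lambda$ by $a$, so that $\mu_j=a+\lambda'>\mu$. By concavity of the logarithm,
\[
R\le\log\frac{(a-\lambda)+(a+\lambda')}{\mu}=\log\Bigl(\frac{2\mu_j}{\mu}-1\Bigr)\le2\log\frac{\mu_j}\mu .
\]
(If a term of $R$ is omitted, concavity gives only one of the two positive summands, and the bound remains true.) In $B_j(\xi,\eta)$, the point on the side opposite to $x_j$ has weight $\lambda'/\mu\ge\lambda'/\mu_j$. Keep the weight $\lambda'/\mu_j$ on that point, and apply \eqref{eq:h2} to all the remaining weight, which totals $a/\mu_j$. This gives
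\[
B_j(\xi,\eta)\le B_j(\xi_j,\eta_j)+La/\mu_j .
\]
Since $a\le5(a-\lambda)=5(\mu_j-\mu)$, we have $a/\mu_j\le5(1-\mu/\mu_j)\le5\log(\mu_j/\mu)$. This proves \eqref{eq:step}.

Finally, \eqref{eq:h3} and concavity give $B_{k+1}(\xi_{k+1},\eta_{k+1})\le L+\log(2/\mu_{k+1})$. Summing \eqref{eq:step} over $j$ and using $\mu_{n+1}=1/x$, we obtain
\[
h_{n+1}(x)-\log x\le L+\log2+(1+5L)\log(x\mu_{k+1}).
\]
The lemma follows because $\mu_{k+1}\le1/x+2/\Delta_k$.
\end{proof}

\subsection{Lebesgue constant of filtered interpolation}\label{sec:leb}
Let $w=gv$ be admissible, let $n\ge1$, and let $x_0,\dots,x_n$ be $\tau$-Leja nodes with angles $\phi_0,\dots,\phi_n$. In the proofs of this subsection we rescale the variable so that $I_n=[-1,1]$. This preserves \eqref{eq:mid}, \eqref{eq:iter}, \eqref{eq:leja} and all degrees. For $\phi,\psi\in[0,\pi]$ and $t=|\phi-\psi|$,
\begin{equation}\label{eq:cos}
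\pi^{-2}\,t\,(t+\sin\psi)\le|\cos\phi-\cos\psi|\le t\,(t+\sin\psi).
\end{equation}
To see this, write the middle term as $2\sin\frac t2\sin\frac{\phi+\psi}2$ and use $\max\{\sin\frac t2,\frac12\sin\psi\}\le\sin\frac{\phi+\psi}2\le\frac t2+\sin\psi$.

We first show that the nodes are separated, by a weighted version of the usual argument (compare \cite[Lemma~4.1]{Pou} and \cite[Theorem~4.1]{JWZ}).

\begin{lemma}\label{lem:sep}
For $i\ne j$ we have $|\phi_i-\phi_j|\ge c/n$.
\end{lemma}
\begin{proof}
Let $i<j$ and $F(x)=T(x)\prod_{l<j}(x-x_l)$, with $T$ from Lemma~\ref{lem:range}(b). Choose an integer $D$ with $\deg F\le D\le Cn$. By \eqref{eq:leja}, $g|F|\le(4/\tau)\,g(x_j)|F(x_j)|$ on $[-1,1]$. By \eqref{eq:mid}, the polynomial
\[
G(y)=F\Bigl(\frac{x_j+y}2\Bigr)\Big/F(x_j)
\]
therefore satisfies $|G|\le M:=2^{b+2}/\tau$ on $[-1,1]$. Also $G(x_j)=1$ and $G(2x_i-x_j)=0$.

By \eqref{eq:growth}, $|G|\le eM$ inside the ellipse $\{\cos z:\operatorname{Im}z=1/D\}$. For such $z$ put $a_\pm=(\operatorname{Re}z\pm\phi_j)/2$. We have $|\sin\frac{z\pm\phi_j}2|^2=\sin^2a_\pm+\sinh^2\frac1{2D}$ and $\sin\phi_j\le|\sin a_+|+|\sin a_-|$. Hence
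\[
|\cos z-x_j|=2\Bigl|\sin\frac{z+\phi_j}2\sin\frac{z-\phi_j}2\Bigr|
\ge\Bigl(|\sin a_+|+\frac1{2D}\Bigr)\Bigl(|\sin a_-|+\frac1{2D}\Bigr)
\ge\frac{\sin\phi_j}{2D}+\frac1{4D^2}=:r .
\]
The Schwarz lemma gives $|G(y)-1|\le(eM+1)|y-x_j|/r$ for $|y-x_j|\le r$. So every zero of $G$ has distance at least $r/(eM+1)$ from $x_j$. It follows that $|x_i-x_j|\ge c\,(n^{-1}\sin\phi_j+n^{-2})$, and the upper bound in \eqref{eq:cos} completes the proof.
\end{proof}

\begin{theorem}\label{thm:leb}
Let $w=gv$ be admissible, $0<\tau\le1$ and $\omega\in\{v,w\}$. For all $n\ge1$, all $0\le m\le n$ and all $\tau$-Leja nodes $x_0,\dots,x_n$ for $w$,
\[
\sup_{x\in S}\ \sum_{k=0}^n\frac{\omega(x)}{\omega(x_k)}|\tilde\ell_k(x)|\le C\left(\frac{n+1}{m+1}\right)^{\gamma}.
\]
\end{theorem}
\begin{proof}
Let $x=\cos\phi\in I_n$ and $t_k=|\phi-\phi_k|$. Lemma~\ref{lem:sep} and \eqref{eq:cos} give $\Delta_k\ge c\,(n^{-1}\sin\phi_k+n^{-2})$, and hence $|x-x_k|/\Delta_k\le C(1+nt_k)^2$. By Lemma~\ref{lem:local},
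\begin{equation}\label{eq:wbound}
\frac{w(x)}{w(x_k)}|\ell_k(x)|\le C(1+nt_k)^{2\kappa}.
\end{equation}

Suppose now that $1/n\le\phi\le\pi-1/n$. By \eqref{eq:iter}, $g(x)\ge2^{-bl}g(x_k)$ as soon as $1\pm x\ge2^{-l}(1\pm x_k)$ for both signs. Taking the least such $l\ge0$ gives
\[
\frac{g(x_k)}{g(x)}\le\left(2\max\left\{\frac{\sin^2(\phi_k/2)}{\sin^2(\phi/2)},\frac{\cos^2(\phi_k/2)}{\cos^2(\phi/2)}\right\}\right)^b\le C(1+nt_k)^{2b},
\]
because $\sin(\phi/2)$ and $\cos(\phi/2)$ are at least $1/(\pi n)$. Combined with \eqref{eq:wbound}, this shows that
\begin{equation}\label{eq:obound}
\frac{\omega(x)}{\omega(x_k)}|\ell_k(x)|\le C(1+nt_k)^{\gamma-1}
\end{equation}
for all $x\in[-1,1]$ if $\omega=w$, and for $|x|\le\cos(1/n)$ if $\omega=v$.

By Lemma~\ref{lem:sep}, each interval $[l,l+1)$ contains $nt_k$ for at most $C$ indices $k$. For $x$ as in \eqref{eq:obound}, the estimate \eqref{eq:decay} therefore gives
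\begin{equation}\label{eq:sum}
\sum_{k=0}^n\frac{\omega(x)}{\omega(x_k)}|\tilde\ell_k(x)|\le C\sum_{l=0}^\infty\frac{(1+l)^{\gamma-1}}{(1+\nu l/n)^{2s}}\le C\Bigl(\frac n\nu\Bigr)^\gamma .
\end{equation}
In the last step we split the sum at $l=n/\nu\ge1$ and used $2s>\gamma$.

It remains to extend \eqref{eq:sum} to all of $S$. For arbitrary signs, let $f=\sum_k\pm\tilde\ell_k/\omega(x_k)$, which has degree at most $2n$. If $\omega=w$, then \eqref{eq:sum} gives $\omega|f|\le C(n/\nu)^\gamma$ on $I_n$. If $\omega=v$, then the polynomial $Tf$ has degree at most $Cn$ and is bounded by $C(n/\nu)^\gamma$ for $|x|\le\cos(1/n)$. Since $1/\cos(1/n)\le1+n^{-2}$, inequality \eqref{eq:growth} extends this bound to $[-1,1]$ at the cost of a constant factor. So $\omega|f|\le C(n/\nu)^\gamma$ on $I_n$ in this case too. Lemma~\ref{lem:range}(a) extends the bound to $S$. Maximizing over the signs and using $\nu\ge(m+1)/(2s)$ proves the theorem.
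\end{proof}

With $m=\lfloor\delta n\rfloor$, Theorem~\ref{thm:leb} and \eqref{eq:repr} show in particular that $\|f\|_\omega\le C\delta^{-\gamma}\max_k\omega(x_k)|f(x_k)|$ whenever $\deg f\le(1-\delta)n$. Thus Leja sequences provide nested norming sets with an oversampling ratio arbitrarily close to one.

\subsection{Convergence in the $\infty$-norm}\label{sec:sup}
We return to the algorithm of Section~\ref{sec:alg} in dimension $d$. Let $\omega$ be one of the product weights $v$ and $w$, and assume $\|u\|_\omega<\infty$. Let $E_k(u)_\omega$ be the infimum of $\|u-f\|_\omega$ over all polynomials $f$ of degree at most $k$ in each variable, and put
\[
\varepsilon_n=\left(\frac{n+1}{m_n+1}\right)^{d\gamma}E_{n-m_n}(u)_\omega .
\]

\begin{theorem}\label{thm:sup}
For every $\zeta>0$, every choice of maximizers in \eqref{eq:rule} and every $n\ge1$, the following hold.
\begin{enumerate}
\item[(a)] $\|u_n-u\|_\omega\le C\varepsilon_n$.
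\item[(b)] If $p\le C\omega$, then the unnormalized posteriors satisfy $\|P(u_n)p-P(u)p\|_\infty\le C\varepsilon_n$.
\item[(c)] If in addition $p/\omega$ is integrable and $\varepsilon_n\le c$, then $\|\pi_n-\pi\|_\infty\le C\varepsilon_n$.
\end{enumerate}
The constants in (a) and (b) do not depend on $u$. Those in (c) depend on $u$ only through a lower bound for $Z$.
\end{theorem}
\begin{proof}
Freeze the nodes produced by the algorithm, and let $\mathcal V$ be the linear operator defined by the right-hand side of \eqref{eq:un}. Carry out the sum over $\alpha_d$ first, then over $\alpha_{d-1}$, and so on. By Lemma~\ref{lem:tau}, Theorem~\ref{thm:leb} applies to each of these sums, with a constant that does not depend on the line. Hence
\[
\|\mathcal Vf\|_\omega\le C\left(\frac{n+1}{m_n+1}\right)^{d\gamma}\|f\|_\omega .
\]
By \eqref{eq:repr}, $\sum_kx_{\beta k}^{\,l}\,\tilde\ell_{\beta k}(x)=x^l$ for every $\beta$ and every $l\le n-m_n$. The same order of summation then shows that $\mathcal Vf=f$ if $f$ has degree at most $n-m_n$ in each variable. For such $f$ we have $u_n-u=\mathcal V(u-f)-(u-f)$, and (a) follows.

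Part (b) follows from (a) because $P$ is Lipschitz continuous. For the same reason,
\begin{equation}\label{eq:Z}
|Z_n-Z|\le C\varepsilon_n\int_\Omega p/\omega .
\end{equation}
Under the assumptions of (c) we thus have $Z_n\ge Z/2$. The claim follows from
\[
\pi_n-\pi=\frac{(P(u_n)-P(u))\,p}{Z_n}+\frac{Z-Z_n}{ZZ_n}\,P(u)\,p ,
\]
since $P$ and $p$ are bounded.
\end{proof}

\subsection{Convergence in the Kullback--Leibler divergence}\label{sec:kl}
We assume one of the following two conditions.
\begin{enumerate}
\item[(K.1)] $\Omega$ is bounded, $\omega=1$, and $P>0$ on $u(\Omega)$.
\item[(K.2)] $p/\omega^2$ is integrable, $P>0$, and $\log P$ is twice continuously differentiable with bounded Hessian.
\end{enumerate}
The first corresponds to the setting of \cite[Theorem~3]{Bos}. The second allows unbounded priors and covers Gaussian and Student likelihoods. The passage from a mean square error of the surrogate to the divergence is of a known type \cite{BPL,YZ}, and we include the short argument.

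\begin{theorem}\label{thm:kl}
Assume (K.1) or (K.2). For every $\zeta>0$ and every $n\ge1$ with $\varepsilon_n\le c$,
\[
\KL{\pi}{\pi_n}+\KL{\pi_n}{\pi}\le C\varepsilon_n^2 .
\]
The constants depend on $u$ only through lower bounds for $Z$ and, under (K.1), for $\min_\Omega P(u)$.
\end{theorem}
\begin{proof}
Under either condition $p/\omega^2$ is integrable, and hence so is $p/\omega$. By \eqref{eq:Z} we may assume $Z_n\ge Z/2$. For $a,a'>0$ let $H(a,a')=a\log(a/a')-a+a'\ge0$. From $\log(Z_n/Z)\le Z_n/Z-1$ and its counterpart with $Z$ and $Z_n$ exchanged, we obtain
\[
\KL{\pi}{\pi_n}\le\frac1Z\int_\Omega H(P(u),P(u_n))\,p,\qquad
\KL{\pi_n}{\pi}\le\frac1{Z_n}\int_\Omega H(P(u_n),P(u))\,p .
\]
Theorem~\ref{thm:sup}(a) gives $\int|u_n-u|^2p\le C\varepsilon_n^2\int p/\omega^2$. It therefore suffices to bound both values of $H$ by $C|u_n-u|^2$.

Under (K.1), both $P(u)$ and $P(u_n)$ are at least $\frac12\min_\Omega P(u)$ if $c$ is small. The bound then follows from $H(a,a')\le(a-a')^2/a'$.

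Under (K.2), let $M$ bound the norm of the Hessian of $\log P$, and let $\bar P=\sup P$. Fix $y\in\R^{d'}$ and a unit vector $z$. Put $\Phi(t)=-\log P(y+tz)$ and $F(t)=H(P(y),P(y+tz))$. Then $F(0)=F'(0)=0$ and
\[
F''=\bigl(P(y)-e^{-\Phi}\bigr)\Phi''+e^{-\Phi}(\Phi')^2 .
\]
The function $\Phi+\log\bar P$ is nonnegative and its second derivative is at most $M$, so $(\Phi')^2\le2M(\Phi+\log\bar P)$. Hence $F''\le M\bar P(1+2/e)\le2M\bar P$. This gives $H(P(y),P(y'))\le M\bar P|y-y'|^2$ for all $y$ and $y'$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\zeta>0$, $0<\delta<1$ and $m_n=\lfloor\delta n\rfloor$. Then
\[
\varepsilon_n\le(2/\delta)^{d\gamma}E_{\lceil(1-\delta)n\rceil}(u)_\omega .
\]
This tends to zero for every continuous $u$ if $\Omega$ is bounded, and for every continuous $u$ such that $\omega u$ vanishes at infinity otherwise. Under (K.1), if $u$ belongs to the H\"older class $C^r(\Omega)$ with $r>0$, then for large $n$
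\[
\KL{\pi}{\pi_n}+\KL{\pi_n}{\pi}\le C\,\|u\|_{C^r}^2\,N^{-2r/d}.
\]
\end{corollary}
\begin{proof}
The first bound holds because $m_n+1\ge\delta(n+1)/2$. The convergence $E_k(u)_\omega\to0$ is classical, and we recall why. Let a finite signed measure $\mu$ on $\Omega$ annihilate $\omega f$ for all polynomials $f$. Since $\omega\le Ce^{-c|\theb|}$, the Fourier transform of $\omega\mu$ is real analytic, and all its derivatives vanish at the origin. So $\omega\mu=0$ and $\mu$ annihilates each component of $\omega u$. Now apply the Hahn--Banach theorem in $C_0(\Omega)$. The last claim follows from Theorem~\ref{thm:kl} and Jackson's theorem on the cube, $E_k(u)_1\le C\|u\|_{C^r}k^{-r}$ \cite[Chapter~5]{Tim}.
\end{proof}

Taking $\omega=1$ in Theorem~\ref{thm:sup}, Theorem~\ref{thm:kl} and Corollary~\ref{cor:main} gives \eqref{eq:intro}.

\subsection{Optimality of the rate}\label{sec:opt}
The standard argument with bump functions shows that no deterministic method based on model evaluations has a better rate.

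\begin{theorem}\label{thm:opt}
Let $p$ be uniform on $[-1,1]^d$, let $d'=1$, and suppose $P(y_0)>0$ and $P'(y_0)\ne0$. Let $r>0$ and $\mathcal F=\{u:\|u-y_0\|_{C^r}\le\eta_0\}$, where $\eta_0>0$ is so small that $P>0$ on $[y_0-\eta_0,y_0+\eta_0]$. Consider any deterministic method that evaluates the model at $N$ adaptively chosen points and returns a probability density $\hat\pi$. Then there is a $u\in\mathcal F$ for which
\[
\min\{\KL{\pi}{\hat\pi},\KL{\hat\pi}{\pi}\}\ge cN^{-2r/d},
\]
where $c$ does not depend on $N$ or on the method.
\end{theorem}
\begin{proof}
Split the cube into $l^d$ congruent cubes, with $l=\lceil(2N)^{1/d}\rceil$. Run the method on the constant model $u^0=y_0$, whose posterior is $p$. At least half of the small cubes have no evaluation point in their interior. Fix a smooth function $\chi$ with values in $[0,1]$ and compact support in the open reference cube, which takes each of the values $0$ and $1$ on at least a quarter of its volume. Let $u^1$ be $y_0$ plus $\eta l^{-r}$ times the sum of the rescaled copies of $\chi$ on the empty cubes. For a small $\eta>0$ independent of $N$, we have $u^1\in\mathcal F$. The method returns the same $\hat\pi$ for $u^0$ and $u^1$.

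Let $\pi^1$ be the posterior of $u^1$ and $Z^1\le\sup P$ its normalizing constant. The ratio $\pi^1/p$ takes the values $P(y_0)/Z^1$ and $P(y_0+\eta l^{-r})/Z^1$, each on a set of prior mass at least $1/8$. For small $\eta$ these values differ by at least $cl^{-r}$, so one of them differs from $1$ by at least half that amount. Hence $\|\pi^1-p\|_{L^1}\ge cl^{-r}$. One of $p$ and $\pi^1$ is therefore at $L^1$ distance at least $cl^{-r}/2$ from $\hat\pi$, and Pinsker's inequality completes the proof.
\end{proof}

The constants in Corollary~\ref{cor:main} are uniform over $\mathcal F$. So the filtered algorithm attains the optimal worst-case rate on $\mathcal F$ for every $r>0$, without knowing $r$.

\section{Examples}\label{sec:ex}
\subsection{Uniform prior}
Let $d=1$, let $\rho=p$ be uniform, let $P>0$ and let $u\in C^r$. Pouchol \cite[Theorem~1.2]{Pou} proves $\Lambda_n=O(n^{1+\gamma_\tau})$ if $\gamma_\tau<1$ and $\Lambda_n=O(n^{2\gamma_\tau})$ if $\gamma_\tau>1$, where $\gamma_\tau\approx0.63+8.14\log(1/\tau)$. Inserted into \cite[Theorem~3]{Bos}, this bounds the divergence by about $N^{-2r+3.26}$ when there is no adaptation. For $\|P'\|_\infty=1$ and $\zeta=10^{-3}$, a value of $\zeta$ used in \cite{Bos}, one has $2\gamma_\tau\approx114$. That argument then needs more than a hundred derivatives to give convergence. Corollary~\ref{cor:main} gives $N^{-2r}$ for every $r>0$, and $\zeta$ affects only the constants.

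\subsection{Beta, Gaussian and Gamma priors}
If $p$ is a product of bounded Beta densities on $[-1,1]^d$, we can take $\rho=w=p$ and $\omega=v=1$. The surrogate then converges uniformly up to the boundary, even where the weight of the nodes vanishes.

If $p$ is any product of admissible weights, for instance Gaussian or Gamma densities, the choice $\rho=\omega=p$ is covered by Theorem~\ref{thm:sup}(a) and (b). For the divergence we take $\rho=\omega=p^a$ with $0<a<1/2$, so that $p/\omega^2=p^{1-2a}$ is integrable. With a Gaussian likelihood, (K.2) holds. Both divergences then tend to zero for every continuous model of polynomial growth, at least as fast as $E_{\lceil(1-\delta)n\rceil}(u)_\omega^2$.

\subsection{The unfiltered algorithm}
For $d=1$, $\rho=p$ admissible and $m_n=0$, Theorem~\ref{thm:sup} applies to the algorithm of \cite{Bos} without any change. It shows that the error bound assumed in \cite[Theorem~1]{Bos} holds with $Q_n=(n+1)^\gamma E_n(u)_p$. For the uniform prior, polynomial factors of this kind already follow from \cite{AN,Pou}. By the lower bound of \cite{Pou}, the Lebesgue constant in Theorem~\ref{thm:leb} is then unbounded, so the filter cannot be dropped.

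\section{Conclusion}\label{sec:concl}
The Lagrange polynomials of weighted $\tau$-Leja nodes grow at most polynomially in the distance to their node, measured in units of the local spacing. A filter of degree $\delta n$ absorbs this growth for any $\tau$. The nodes can therefore be adapted to the posterior with any positive tempering parameter, while the surrogate converges at the rate of best approximation of degree $(1-\delta)n$. For the filtered method, the convergence theorems of \cite{Bos} hold without a hypothesis on the interpolant, extend to unbounded priors, and give the optimal rate on H\"older classes.

\subsection{Future work}
Our constants have not been optimized and deteriorate as $\zeta\to0$ or $\delta\to0$. The results show that adaptation costs nothing in the rate, but they do not explain the gains for small $N$ observed in \cite{Bos}. It would also be useful to have a sparse version of the nodal tree for large $d$.

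\end{document}
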